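# CONVEX MINIMUM VOLUME SETS AND EXTREME POINTS: WHEN CONCENTRATION DETERMINES A UNIMODAL DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Let $G$ be a distribution on $\mathbf R^d$, $d\ge2$, whose density is bounded, has compact convex level sets and has no flat parts. We ask whether another distribution, of any shape, can have the same minimum volume convex sets with the same probabilities. It cannot if $G$-almost every point is an extreme point of the level set through it. This condition is also necessary if the density is piecewise analytic, or if its level sets are dilates of each other about an interior point. Thus normal distributions are determined and products of Laplace distributions are not. For log-concave densities in the plane the exact condition is weaker: the density must not be a ridge function on any open part of its support. For these three classes of hypotheses, the results decide when Polonik's goodness-of-fit statistic separates $G$ from every alternative. For strongly log-concave hypotheses in the plane, his test detects all alternatives at a bounded Lipschitz distance of larger order than $n^{-1/4}$. For the bivariate normal this rate is sharp, and the limiting power against shifts jumps from the level to one.

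*AMS subject classifications.* 62G10, 62H05, 52A20.

*Key words and phrases.* Convex order, excess mass, extreme points, goodness-of-fit, minimum volume sets.

## 1. Introduction

Minimum volume sets serve as multivariate quantiles. Let $\mathcal C$ be the class of compact convex subsets of $\mathbf R^d$, $d\ge2$, and write $|C|$ for Lebesgue measure. A *minimum volume set* (MV-set) of a probability measure $F$ at level $\alpha\in(0,1)$ is a set $C_F(\alpha)\in\mathcal C$ of least volume among those with $F(C)\ge\alpha$. Given an i.i.d. sample from $F$ with empirical measure $F_n$, Polonik (1999) tests the hypothesis $F=G$ by means of

$$
T_n=\sup_{0<\alpha<1}\Big[\,|(F_n-G)(C_G(\alpha))|+|(F_n-G)(C_{F_n}(\alpha))|\,\Big].\tag{1}
$$

He also allows other classes of sets. The convex sets are his general model for unimodality.

On the line, quantiles determine a distribution, and this is why the Kolmogorov–Smirnov test detects every alternative. We study the corresponding question for convex MV-sets. Suppose that $G$ has a bounded density $g$ with compact convex level sets and without flat parts, so that its MV-sets are its level sets.

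**DEFINITION 1.1.** A Borel probability measure $F$ is a *twin* of $G$ if, for every $\alpha\in(0,1)$, the set $C_G(\alpha)$ is an MV-set of $F$ at level $\alpha$ and $F(C_G(\alpha))=\alpha$. We call $G$ *determined* if it has no twin other than itself.

Lemma 1.2 of Polonik (1999) shows that $G$ has no other twin among densities with convex level sets, and his Theorem 3.4 gives consistency against such alternatives. He observes that further alternatives are detected. For which $G$ all of them are detected seems not to have been studied.

The answer is geometric. A twin arises by moving mass along the contours of $g$. Near an extreme point of a level set, a convex competitor can cut away any loss of mass, so the change is seen. On a flat face, a convex set cannot avoid the middle while keeping both ends, so mass can be moved from the middle to the ends unnoticed.

We prove, without smoothness assumptions, that $G$ is determined if almost every point is extreme in its own level set. We prove the converse for piecewise analytic densities and for densities whose level sets are dilates about an interior point. The converse fails in general. For log-concave densities a dense set of strictly convex contours suffices, and in the plane this leads to a complete characterization of the log-concave case.

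The asymptotics of empirical MV-sets are treated by Einmahl and Mason (1992), Polonik (1997) and Berthet and Einmahl (2020). The analogous characterization problem for halfspace depth is surveyed by Nagy, Schütt and Werner (2019). We use three ideas from earlier work.

- The excess mass is due to Hartigan (1987) and Müller and Sawitzki (1991).
- Dümbgen, Samworth and Schuhmacher (2011, Remark 2.3) perturb a log-density by convex functions to obtain a convex ordering, and Chen and Samworth (2013) combine this with a second moment comparison. That reasoning can be adapted to our problem when $-\log g$ is strictly convex. The results below need different arguments.
- In shape optimization, flat boundary parts carry multipliers for the convexity constraint [Lamboley and Novruzi (2009)]. Our smooth twins use the form that Lions (1998) gave for the dual cone of the convex functions.

Section 2 contains the results on determination and Section 3 their consequences for $T_n$. Remarks follow in Section 4, and all proofs are in Section 5.

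## 2. Distributions with the same concentration

Put $\Gamma(\lambda)=\{g\ge\lambda\}$ for $\lambda>0$, and $M=\sup g$. The following conditions are in force throughout.

*Basic assumptions.*

1. $M<\infty$, and for $0<\lambda<M$ the set $\Gamma(\lambda)$ is compact and convex with nonempty interior.
2. $g$ has no flat parts, that is, $|\{g=\lambda\}|=0$ for all $\lambda>0$.

Then each $C_G(\alpha)$ is a level set of $G$-measure $\alpha$. Nothing is assumed about $F$, and we always write $H=F-G$. The loss of excess mass when $\Gamma(\lambda)$ is replaced by $C$ is

$$
D_\lambda(C)=\big[G(\Gamma(\lambda))-\lambda|\Gamma(\lambda)|\big]-\big[G(C)-\lambda|C|\big]=\int_{C\Delta\Gamma(\lambda)}|g-\lambda| .\tag{2}
$$

Let $\rho(F)$ be the smallest number $\rho$ such that

$$
|H(\Gamma(\lambda))|\le\rho\quad\text{and}\quad H(C)\le D_\lambda(C)+\rho\qquad\text{for all }\lambda>0,\ C\in\mathcal C.\tag{3}
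$$

**LEMMA 2.1.** *$F$ is a twin of $G$ if and only if $\rho(F)=0$. Moreover, $T_n\ge\rho(F_n)$.*

The central object is the set

$$
E=\{x:\ g(x)>0\text{ and }x\text{ is an extreme point of }\Gamma(g(x))\}.
$$

**THEOREM 2.2.** *If $F$ is a twin of $G$, then $F(A)\ge G(A\cap E)$ for every Borel set $A$. In particular, $G$ is determined if $G(E)=1$.*

The next theorem produces twins.

**THEOREM 2.3.** *$G$ is not determined in each of the following cases.*

(a) *There is a nonempty open set on which $g$ is $C^\infty$, $\nabla g\neq0$, and the contours of $g$ have zero Gauss curvature.*

(b) *The sets $\Gamma(\lambda)$, $0<\lambda<M$, are dilates $r_\lambda Q$ of a convex body $Q$ with $0$ in its interior, and the nonextreme points of $\partial Q$ have positive surface measure.*

**COROLLARY 2.4.** *Suppose that $g$ is real analytic on an open set of $G$-measure one, or that its level sets are dilates of a convex body with $0$ in its interior. Then*

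$$
G\text{ is determined}\iff G(E)=1 .
$$

For log-concave densities a second order effect links neighboring contours. Let $S$ be the interior of $\{g>0\}$. Call $\lambda\in(0,M)$ a *strict level* if $\{x\in S:g(x)=\lambda\}$ contains no line segment. A *ridge function* is a function of a single linear form.

**THEOREM 2.5.** *Let $g$ be log-concave.*

(a) *If the strict levels are dense in $(0,M)$, then $G$ is determined.*

(b) *For $d=2$ the following are equivalent:*

- (i) *$G$ is determined;*
- (ii) *$g$ is not a ridge function on any nonempty open subset of $S$;*
- (iii) *the strict levels are dense in $(0,M)$.*

Here are some examples.

(A) Normal distributions, multivariate $t$-distributions and all other elliptical distributions satisfying the basic assumptions are determined. The density proportional to $\exp(-\sum|x_i|^p)$ is determined for $p>1$ but not for $p=1$.

(B) The law of two independent standard exponential variables is not determined. The proof of Theorem 2.3(a) gives the twins $e^{-x_1-x_2}+\varepsilon(\partial_1-\partial_2)^2\psi$, where $\psi\ge0$ is smooth with small support in the open quadrant and $\varepsilon>0$ is small.

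(C) The condition $G(E)=1$ is not necessary in general. Let $\omega$ be a smooth function on $\mathbf R$, bounded together with its first two derivatives, whose zero set is nowhere dense and has positive measure. On the strip $|x|\le1$ take $g$ proportional to $e^{-V}$ with $V(x,y)=y^2+\varepsilon\omega(y)^2x^2$. For small $\varepsilon>0$,
$$V_{yy}\ge1,\qquad \det\nabla^2V\ge2\varepsilon\omega^2(1-8\varepsilon\omega'^2).$$
So $V$ is convex, with positive definite Hessian on a dense set, and $G$ is determined by Theorem 2.5(b). Yet no point with $\omega(y)=0$ and $|x|<1$ lies in $E$.

## 3. Power of the test

We assume that the empirical MV-sets are chosen measurably. A twin is called *strict* if

$$
H(C)\le\tfrac12D_\lambda(C)\qquad\text{for all }\lambda>0,\ C\in\mathcal C.\tag{4}
$$

By Lemma 2.1, $(F+G)/2$ is a strict twin whenever $F$ is a twin. By (2) and (4), the MV-sets of a strict twin are unique up to null sets, as required in Polonik (1999).

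*Consistency.* The first result removes all conditions on the alternative from Theorem 3.4 of that paper, for convex sets and determined $G$.

**THEOREM 3.1.** (a) *For every $F$ and every $x>0$,*

$$
P_F\{T_n\le\rho(F)-x\}\le e^{-2nx^2}.\tag{5}
$$

(b) *If $F$ is a strict twin of $G$, then $T_n\to0$ a.s.*

*Consequently, the equivalence "$F=G\iff T_n\to0$ a.s." holds for all $F$ if and only if $G$ is determined.*

*Asymptotic distribution in the plane.* Let $B$ be a standard Brownian bridge. For $\beta\in(0,1)$ define $c_\beta$ by $P\{\sup|B|>c_\beta\}=\beta$. For $d=2$ we consider the test that rejects when $\sqrt n\,T_n>2c_\beta$.

**THEOREM 3.2.** *Let $d=2$ and $g(x)=O(\|x\|^{-p})$ for some $p>4$. Under every strict twin of $G$,*

$$
\sqrt n\,T_n\to2\sup|B|\quad\text{in distribution}.
$$

*Hence the test is consistent against all alternatives if $G$ is determined. Otherwise its power tends to $\beta$ at some fixed $F\ne G$.*

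For $F=G$ the limit is that of Polonik's Theorem 3.6.

*Local alternatives.* Let $d_{BL}(F,G)$ be the supremum of $\int\varphi\,dH$ over all $1$-Lipschitz functions with $|\varphi|\le1$.

**THEOREM 3.3.** *Suppose that $-\log g(x)-\kappa\|x\|^2/2$ is convex for some $\kappa>0$. There is a constant $K$, depending only on $G$, such that*

$$
d_{BL}(F,G)^2\le K\rho(F)\qquad\text{for every probability measure }F.
$$

*If $d=2$, the power of the test therefore tends to one along every sequence of alternatives with $n^{1/4}d_{BL}(F,G)\to\infty$.*

At the normal distribution this rate cannot be improved, even for shifts.

**THEOREM 3.4.** *Let $d=2$, and let $g$ be positive, log-concave and $C^2$, with bounded and integrable second derivatives. If the observations have density $g(\cdot-\theta_n)$ and $n^{1/4}\theta_n\to\theta$, then*

$$
\sqrt n\,T_n\to\max\{2\sup|B|,\ q(\theta)\}\quad\text{in distribution},\qquad q(\theta)=\sup_{\lambda>0}\Big|\int_{\Gamma(\lambda)}\theta^\top\nabla^2g\,\theta\Big| .
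$$

*Thus the power tends to $\beta$ if $q(\theta)<2c_\beta$, and to one if $q(\theta)>2c_\beta$.*

For the standard normal density, the integral over the disc of radius $r$ is $-\|\theta\|^2(r^2/2)e^{-r^2/2}$, so $q(\theta)=\|\theta\|^2/e$. At $\beta=0.05$ the jump occurs at $\|\theta\|\approx2.72$.

## 4. Discussion

*Diagnostic plots.* For a strict twin, both curves of Polonik's theoretical C-C-plot over convex sets lie on the diagonal. Hence a diagonal plot rules out every alternative exactly when $G$ is determined.

*Other classes of sets.* Twins are caused by convexity. Enlarge $\mathcal C$ by the sets $\Gamma(\lambda')\cup(\Gamma(\lambda)\setminus U)$, with $U$ an open halfspace. The first step in the proof of Theorem 2.2, without convex hulls, then gives $F(U)\ge G(U)$ for all such $U$, so that $F=G$.

*Open cases.* We have no necessary and sufficient geometric condition outside the classes in Corollary 2.4 and Theorem 2.5(b). Example (C) shows that such a condition cannot be $G(E)=1$. For $d\ge3$ we make no claim about the limit law of $T_n$.

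## 5. Proofs

The letter $K$ denotes finite constants that may change from line to line.

**PROOF OF LEMMA 2.1.** Let $F$ have MV-sets $C_F(\alpha)$, and let $T$ be the value of (1) with $F$ in place of $F_n$. We show that $\rho(F)\le T$.

Clearly $|H(\Gamma(\lambda))|\le T$ if $0<G(\Gamma(\lambda))<1$. The remaining levels follow because the level sets are nested. For $C\in\mathcal C$ and $0<\alpha<F(C)$ we have $|C_F(\alpha)|\le|C|$, so by (2),

$$
\alpha-\lambda|C|\le F(C_F(\alpha))-\lambda|C_F(\alpha)|\le T+G(\Gamma(\lambda))-\lambda|\Gamma(\lambda)| .
$$

Letting $\alpha\uparrow F(C)$ gives $H(C)\le D_\lambda(C)+T$. This is trivial when $F(C)=0$. Hence $\rho(F)\le T$. It follows that $\rho(F_n)\le T_n$, and that $\rho(F)=0$ for a twin.

Conversely, let $\rho(F)=0$ and $C_G(\alpha)=\Gamma(\lambda)$. Then $F(\Gamma(\lambda))=\alpha$ and $F(C)-\lambda|C|\le\alpha-\lambda|\Gamma(\lambda)|$ for all $C\in\mathcal C$. So $F(C)\ge\alpha$ implies $|C|\ge|\Gamma(\lambda)|$. $\square$

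**PROOF OF THEOREM 2.2.** A point $x$ lies in $E$ if and only if $g(x)>\max_{\|v\|=1/j}\min\{g(x+v),g(x-v)\}$ for all $j\ge1$. Both sides are upper semicontinuous, so $E$ is Borel.

Fix an open set $U$ and $a\in(0,M)$. For $N\ge1$ put $\lambda_i=a+i(M-a)/N$ and $\Gamma_i=\Gamma(\lambda_i)$, and define

$$
C_i=\operatorname{conv}\big(\Gamma_{i+1}\cup(\Gamma_i\setminus U)\big),\qquad W_N=\bigcup_{i=0}^{N-1}(\Gamma_i\setminus C_i).
$$

The $C_i$ are compact, and $\Gamma_{i+1}\subset C_i\subset\Gamma_i$. Thus the union is disjoint, and it is contained in $U$. By Lemma 2.1,

$$
H(\Gamma_i\setminus C_i)=-H(C_i)\ge-D_{\lambda_i}(C_i)\ge-\frac MN|\Gamma_i\setminus\Gamma_{i+1}| .
$$

Summing gives $F(U)\ge G(W_N)-M|\Gamma(a)|/N$.

We show that $W_N$ covers most of $E\cap U\cap\Gamma(a)$. Fix $\tau\in(0,1)$ and let

$$
R_N=\bigcup_{i=0}^{N-1}\big([(1-\tau)\Gamma_{i+1}+\tau\Gamma_i]\setminus\Gamma_{i+1}\big).
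$$

For nonempty compact convex sets $A\subset A'$, monotonicity of mixed volumes [Schneider (2014), Section 5.1] yields

$$
|(1-\tau)A+\tau A'|\le(1-\tau)^d|A|+\big(1-(1-\tau)^d\big)|A'|\le|A|+d\tau|A'\setminus A| .
$$

Hence $|R_N|\le d\tau|\Gamma(a)|$.

Let $x\in E\cap U$ with $a\le g(x)<M$. We claim that $x\in W_N\cup R_N$ for all large $N$. Suppose that $x\notin W_N\cup R_N$, and choose $i$ with $x\in\Gamma_i\setminus\Gamma_{i+1}$. Then $x\in C_i$, so

$$
x=(1-t)y+tz,\qquad y\in\Gamma_{i+1},\quad z\in\operatorname{conv}(\Gamma_i\setminus U).
$$

The sets $(1-t)\Gamma_{i+1}+t\Gamma_i$ increase with $t$, so $x\notin R_N$ forces $t>\tau$. By Carathéodory's theorem we can rewrite this as

$$
x=(1-t')y'+t'z',\qquad y'\in\Gamma_i,\quad z'\in\Gamma_i\setminus U,\quad t'\ge\tau/(d+1).
$$

If this happens for infinitely many $N$, pass to a convergent subsequence. Since $\lambda_i\to g(x)$, we obtain such a representation with $y',z'\in\Gamma(g(x))$, $z'\notin U$ and $t'>0$. As $z'\ne x$, this contradicts $x\in E$.

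Fatou's lemma now gives

$$
G(E\cap U\cap\{a\le g<M\})\le F(U)+Md\tau|\Gamma(a)| .
$$

Let $\tau\downarrow0$ and then $a\downarrow0$ to get $G(E\cap U)\le F(U)$. Outer regularity of $F$ extends this to Borel sets. $\square$

The next lemma shows that a candidate twin need only be tested on sets close to the level sets.

**LEMMA 5.1.** *Let $0<a'<a<b<b'<M$. Let $h$ be bounded and measurable, vanish outside $\{a\le g\le b\}$, and satisfy $\int_{\Gamma(\lambda)}h=0$ for all $\lambda>0$. Suppose that for some $\eta>0$ and some $K$,*

$$
\int_Ch\le KD_\lambda(C)\tag{6}
$$

*whenever $\lambda\in[a',b']$ and $C\in\mathcal C$ is within Hausdorff distance $\eta$ of $\Gamma(\lambda)$. Then $g+\varepsilon h$ is the density of a twin for all small $\varepsilon>0$.*

**PROOF.** For small $\varepsilon$ the function $g+\varepsilon h$ is a probability density. By Lemma 2.1 it suffices to extend (6), with a larger $K$, to all $\lambda$ and all nonempty $C$.

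If $\lambda\notin[a',b']$, then $|h|\le K|g-\lambda|$, and so $\int_Ch=\int_Ch-\int_{\Gamma(\lambda)}h\le KD_\lambda(C)$.

Next suppose that $\lambda_j\to\lambda$ in $[a',b']$ and $D_{\lambda_j}(C_j)\to0$. For every $\delta>0$,

$$
|C_j\Delta\Gamma(\lambda_j)|\le|\{|g-\lambda_j|\le\delta\}|+D_{\lambda_j}(C_j)/\delta .
$$

Since $g$ has no flat parts, both $C_j$ and $\Gamma(\lambda_j)$ converge to $\Gamma(\lambda)$ in measure. For convex bodies this implies Hausdorff convergence [Shephard and Webster (1965)]. Therefore $D_\lambda(C)$ is bounded away from zero when $\lambda\in[a',b']$ and $C$ is at distance more than $\eta$ from $\Gamma(\lambda)$. For these sets (6) follows from $\int|h|<\infty$. $\square$

**PROOF OF THEOREM 2.3.** (a) Choose orthonormal coordinates $(x,y)\in\mathbf R^{d-1}\times\mathbf R$ with $\partial_yg<0$ near a point of the open set. The implicit function theorem gives an open ball $O\subset\mathbf R^{d-1}$, an interval $I=[a'',b'']\subset(0,M)$, and a function $\zeta$, smooth near $\bar O\times I$, with

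$$
g(x,\zeta(x,\lambda))=\lambda,\qquad\partial_\lambda\zeta<0 .
$$

The graph of $\zeta(\cdot,\lambda)$ is part of the upper boundary of $\Gamma(\lambda)$, so this function is concave. Its Hessian $\nabla_x^2\zeta$ is singular by assumption. After shrinking $O\times I$ around a point of maximal rank, the rank is constant, and there is a smooth unit vector field $e(x,\lambda)$ in the kernel.

Take $a''<a'<a<b<b'<b''$ and a nonzero smooth $\psi\ge0$ with compact support in $O\times(a,b)$. Put

$$
k(x,\lambda)=\sum_{i,j}\partial_{x_i}\partial_{x_j}(\psi e_ie_j).
$$

For smooth $u$ we have $\int ku\,dx=\int\psi\,e^\top\nabla^2u\,e\,dx$. The choice $u=\|x\|^2$ shows that $k\not\equiv0$. Using mollification for nonsmooth $u$, we also get

$$
\int_Ok(x,\lambda)u(x)\,dx\le0\quad\text{for all concave }u,\text{ with equality for }u=\zeta(\cdot,\lambda).\tag{7}
$$

Let $\Omega$ be the region over $O$ between the graphs of $\zeta(\cdot,b'')$ and $\zeta(\cdot,a'')$. Define $h(x,y)=k(x,g(x,y))$ on $\Omega$ and $h=0$ elsewhere. By (7), the function $\mu\mapsto\int k(x,\lambda)\zeta(x,\mu)\,dx$ is maximal at $\mu=\lambda$. Hence $\int k(x,\lambda)\partial_\lambda\zeta(x,\lambda)\,dx=0$. The substitution $y=\zeta(x,\mu)$ now gives $\int_{\Gamma(\lambda)}h=0$ for every $\lambda$.

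The closure of the lower graph lies in the interior of $\Gamma(b')$, and the upper graph has positive distance from $\Gamma(a')$. So for small $\eta$, a convex set $C$ within distance $\eta$ of $\Gamma(\lambda)$, $\lambda\in[a',b']$, contains the lower graph and misses the upper one. Inside $\Omega$ it then equals $\{y\le u(x)\}$ for a concave $u$. Since $k$ is Lipschitz in its last argument,

$$
\int_Ch=\int_O\int_{\zeta(x,\lambda)}^{u(x)}k(x,g(x,y))\,dy\,dx\le\int_Ok(x,\lambda)\big[u(x)-\zeta(x,\lambda)\big]dx+KD_\lambda(C).
$$

The last integral is nonpositive by (7), and Lemma 5.1 applies.

(b) Let $N$ be the gauge of $Q$. Write Lebesgue measure in the coordinates $x=rv$, $r>0$, $v\in\partial Q$, as $r^{d-1}dr\,\sigma(dv)$. The measure $\sigma$ is equivalent to surface measure.

We first show that the restrictions to $\partial Q$ of convex functions on $\mathbf R^d$ are not dense in $L^1(\sigma)$. Otherwise some sequence of them converges to $-\|v\|^2$ on a Borel set $Z$ of full $\sigma$-measure. This limit is strictly concave, so $Z$ contains no three distinct collinear points.

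We use the theorem of Caravenna and Daneri (2010). For a finite convex function, partition its points of differentiability into faces, the convex sets on which the gradient takes a given value. Then, on almost every face, the conditional measure of Lebesgue measure is equivalent to the Hausdorff measure of the dimension of that face.

The faces of $N$ are cones. If $N$ is differentiable at $rv$ and $v$ is not extreme, then $N$ is constant on an open segment through $rv$. That segment lies in the same face, which therefore has dimension at least two. Such faces cover a set of positive measure. Hence, for some face $P$ of dimension $m\ge2$, the cone over $Z$ contains almost all of $P$. Then $Z$ contains almost all of the $(m-1)$-dimensional convex set $P\cap\partial Q$, and so it contains three collinear points. This is a contradiction.

By the Hahn–Banach theorem there is a nonzero $k\in L^\infty(\sigma)$ with $\int k\varphi\,d\sigma\ge0$ for all convex $\varphi$. In particular $\int k\,d\sigma=0$. Choose $0<a'<a<b<b'<M$ and a Lipschitz function $\chi\ge0$, supported in $[a,b]$, such that $\chi(g)$ is not a.e. zero. Put

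$$
h(rv)=k(v)\,r^{-d-1}\chi(g(rv)).
$$

This function vanishes near the origin and is bounded. Since $g(rv)$ depends only on $r$, it integrates to zero over every level set.

Let $C$ be close to $\Gamma(\lambda)$ with $\lambda\in[a',b']$. Then $C\supset\frac12r_{b'}Q$, and $C$ has a convex gauge $N_C$. Replacing $\chi(g)$ by $\chi(\lambda)$ on $C\Delta\Gamma(\lambda)$ gives

$$
\int_Ch\le\chi(\lambda)\int k(v)\int_{r_\lambda}^{1/N_C(v)}\frac{dr}{r^2}\,\sigma(dv)+KD_\lambda(C)=-\chi(\lambda)\int kN_C\,d\sigma+KD_\lambda(C).
$$

This implies (6), and Lemma 5.1 applies. $\square$

**PROOF OF COROLLARY 2.4.** By Theorem 2.2 we may assume that $G(E)<1$. For dilates of $Q$, the absence of flat parts gives $\Gamma(g(x))=N(x)Q$ whenever $0<g(x)<M$. So Theorem 2.3(b) applies.

In the analytic case, some component of the open set meets $\{g>0\}\setminus E$ in positive measure. There $g$ is not constant, so $\nabla g\ne0$ a.e. At a nonextreme point with $\nabla g\ne0$ the contour contains a segment through the point, so its semidefinite second fundamental form is singular. Up to sign, the Gauss curvature times $\|\nabla g\|^{d+1}$ equals the analytic function

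$$
\det\begin{pmatrix}\nabla^2g&\nabla g\\ \nabla g^\top&0\end{pmatrix}.
$$

This function vanishes on a set of positive measure, hence on the whole component. Theorem 2.3(a) applies. $\square$

For log-concave $g$ we write $g=Me^{-V}$ and $L_t=\{V\le t\}$. The function $V$ is convex with minimum $0$ and grows at least linearly.

**LEMMA 5.2.** *Let $g$ be log-concave, and let $w$ be continuous with $\{V-w\le t\}\in\mathcal C$ for all $t$. For every $F$ and every continuous $\chi\ge0$ with compact support,*

$$
\int\Big(\int_{V-w}^V\chi(t)\,dt\Big)dH\le2\rho(F)\int\chi+\int\Big|\int_{V-w}^V\chi(t)\,|1-e^{V-t}|\,dt\Big|\,dG,\tag{8}
$$

*where the inner integrals are zero on $\{V=\infty\}$.*

**PROOF.** By (3), $H\{V-w\le t\}-H(L_t)\le2\rho(F)+D_{Me^{-t}}(\{V-w\le t\})$. Multiply by $\chi(t)$, integrate over $t$, and use (2) and Fubini's theorem. $\square$

**PROOF OF THEOREM 2.5.** (a) Let $F$ be a twin. Then $V$ has the same law under $F$ and $G$, and this law is carried by $(0,\infty)$. It suffices to show that $H=0$ on $\{V\in J\}$ for each $J=(t_1,t_2)$ with $0<t_1<t_2<\infty$.

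Put the origin at a point of $S$ with $V(0)<t_1$. By convexity, for $t\in J$ and $\delta>0$,

$$
L_{t+\delta}\subset(1+K\delta)L_t.\tag{9}
$$

So the law of $V$ has a bounded density on $J$. The image of the signed measure $\|x\|^2H(dx)$ under $V$ therefore also has a bounded density $\Psi$ on $J$.

*First order.* Apply (8) with $w=-s\varphi$, where $\varphi\ge0$ is convex. Divide by $s$ and let $s\downarrow0$. The right-hand side of (8) is $O(s^2)$, so

$$
\int\chi(V)\varphi\,dH\ge0.\tag{10}
$$

Since $\int\chi(V)\,dH=0$, this holds for every finite convex $\varphi$, as one sees by using $(\varphi+c)_+$ with $c$ large. By bounded convergence, $\chi$ may also be the indicator of a bounded interval. In particular $\Psi\ge0$.

*Second order.* Let $\chi\ge0$ be smooth with compact support in $J$, and apply (8) with $w=sx_i$ for small $s$. The integrands vanish outside a fixed compact set. The term of order $s$ vanishes by (10) with $\varphi=\pm x_i$. Comparing the terms of order $s^2$ and summing over $i$ gives

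$$
-\int\chi'(t)\Psi(t)\,dt\le\int\chi(V)\|x\|^2\,dG\le K\int\chi .
$$

So we may choose $\Psi$ right-continuous, with $\Psi(t)-Kt$ nonincreasing.

*Strict levels.* Let $t\in J$ be such that $Me^{-t}$ is a strict level. Then every point of $\partial L_t\cap S$ is extreme in $L_t$. Restrict $\delta^{-1}F$ and $\delta^{-1}G$ to $L_{t+\delta}\setminus L_t$. Along some sequence $\delta\downarrow0$ these measures converge weakly to measures $F_0$ and $G_0$ on $L_t$ of equal mass. By (10), $\int\varphi\,dG_0\le\int\varphi\,dF_0$ for all convex $\varphi$.

A ray from the origin meets $L_{t+\delta}\setminus L_t$ only if it crosses $\partial L_t$ inside $S$. By (9) the intersection has length at most $K\delta$. Hence the radial projections onto $\partial L_t$ of the restrictions of $\delta^{-1}G$ are all bounded by one finite measure carried by $\partial L_t\cap S$. The same bound holds for $G_0$, which is therefore carried by the extreme points of $L_t$.

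Suppose that the common mass is positive, and normalize it to one. Strassen's (1965) theorem on the convex order gives $X\sim G_0$ and $Y\sim F_0$ with $\mathbf E(Y\mid X)=X$. Since $Y\in L_t$ and $X$ is extreme, $Y=X$ a.s. Thus $F_0=G_0$ in every case, and

$$
\Psi(t)=\int\|x\|^2\,d(F_0-G_0)=0 .
$$

*Conclusion.* We have $0\le\Psi(t')\le K(t'-t)$ for all $t'>t$ in $J$. The admissible $t$ are dense, so $\Psi=0$ on $J$. If $\varphi$ is smooth with compact support, then $c\|x\|^2\pm\varphi$ is convex for large $c$. Now (10) gives $\int_{\{V\in J\}}\varphi\,dH=0$, as required.

(b) The implication (iii) $\Rightarrow$ (i) is part (a).

(i) $\Rightarrow$ (ii). Suppose that (ii) fails. As $g$ is log-concave without flat parts, in suitable orthonormal coordinates $g(x,y)=\gamma(y)$ on an open rectangle, with $\gamma$ continuous and strictly decreasing. Repeat the proof of Theorem 2.3(a) with $\zeta(x,\lambda)=\gamma^{-1}(\lambda)$ and $k=\partial_x^2\psi$. Here $\int_{\Gamma(\lambda)}h=0$ follows directly by integrating over $x$ first, and the rest of that proof does not use smoothness of $\zeta$ in $\lambda$. So $G$ is not determined.

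(ii) $\Rightarrow$ (iii). Suppose that $\{V=t\}\cap S$ contains a segment for every $t$ in an open interval $J\subset(0,\infty)$. Consider the closed rectangles $R=[x_0,x_1]\times[y_0,y_1]\subset S$ with rational vertices on which $V$ is strictly increasing in $y$. We allow the axes to be exchanged or reversed. Let $J_R$ be the closed set of all $t$ such that $V=t$ on a segment in $R$ joining the sides $x=x_0$ and $x=x_1$.

These countably many sets cover $J$. Indeed, at an inner point of a segment on which $V=t>0$, the subgradients of $V$ form a compact interval of nonzero normals to the segment. For a suitable choice of axes their $y$-components are positive. This persists in a neighborhood, so a small and sufficiently narrow rectangle will do.

By Baire's theorem some $J_R$ contains an open interval. For $t$ in this interval and $x\in[x_0,x_1]$ we have $V(x,a(t)+b(t)x)=t$ with suitable $a(t)$ and $b(t)$. Since $V$ is convex and increasing in $y$, the function $a(t)+b(t)x$ is jointly concave. Mollify it in $t$. A semidefinite Hessian whose $xx$-entry vanishes has vanishing $xt$-entry, so $b$ is constant. The function $a$ is continuous and strictly increasing. Hence $V=a^{-1}(y-bx)$ on an open set, and (ii) fails. $\square$

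**PROOF OF THEOREM 3.1.** (a) By (3), $\rho(F)$ is a supremum of terms of the form $\pm F(A)+\text{const}$ with nonrandom sets $A$. By Lemma 2.1, $T_n$ dominates the empirical version of each term. Apply Hoeffding's inequality to terms approaching the supremum.

(b) Taking $\lambda=M$ in (3) gives $F(C)\le M|C|$ for $C\in\mathcal C$. So $F$ has a density bounded by $M$. It is carried by $\{g>0\}$, hence $F\ll G$. Put $Z_n=F_n-F$. Since $F$ has a density, $\sup_{\mathcal C}|Z_n|\to0$ a.s. [Ranga Rao (1962)].

The values $g(X_i)$ at the observations are a.s. distinct and positive. Let $\lambda=\lambda_n(\alpha)$ be the $\lceil n\alpha\rceil$th largest of them, and write $C_n=C_{F_n}(\alpha)$. Then $\alpha\le F_n(\Gamma(\lambda))\le F_n(C_n)$ and $|C_n|\le|\Gamma(\lambda)|$. Thus

$$
F_n(C_n)-\lambda|C_n|\ge F_n(\Gamma(\lambda))-\lambda|\Gamma(\lambda)| .
$$

Together with (2) and (4) this gives

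$$
\max\big\{|H(C_n)|,\tfrac12D_\lambda(C_n)\big\}\le D_\lambda(C_n)-H(C_n)\le Z_n(C_n)-Z_n(\Gamma(\lambda)).\tag{11}
$$

Hence $T_n\le4\sup_{\mathcal C}|Z_n|\to0$ a.s.

If $G$ is determined and $F\neq G$, then $\rho(F)>0$, and (5) gives $\liminf T_n>0$ a.s. If $G$ is not determined, it has a strict twin other than itself, and (b) applies. $\square$

**PROOF OF THEOREM 3.2.** The set $\Gamma(\lambda)$ lies in a disc of radius $K\lambda^{-1/p}$, and its complement has probability $O(\lambda^{1-2/p})$ under $G$, hence also under $F$. So $F\{\|x\|>R\}=O(R^{2-p})$.

The convex subsets of a disc of radius $R$ can be covered by $\exp(KR/\varepsilon)$ brackets of area $\varepsilon^2$ [Bronshtein (1976)]. Take $R=\varepsilon^{-2/(p-2)}$ and recall that $F$ has a bounded density. The $L^2(F)$ bracketing entropy of $\mathcal C$ is then $O(\varepsilon^{-1-2/(p-2)})$, whose square root is integrable at zero. By the bracketing central limit theorem [van der Vaart and Wellner (1996), Theorem 2.5.6], $\sqrt nZ_n$ is asymptotically equicontinuous on $\mathcal C$.

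As in Polonik (1995), for every $\delta>0$,

$$
G(C_n\Delta\Gamma(\lambda))\le G\{|g-\lambda|\le\delta\}+MD_\lambda(C_n)/\delta .
$$

The first term tends to zero with $\delta$, uniformly in $\lambda$. Also $G(\Gamma(\lambda)\Delta C_G(\alpha))\le1/n+\sup_{\mathcal C}|Z_n|$. By (11), the mutual $G$-distances of $C_n$, $\Gamma(\lambda)$ and $C_G(\alpha)$ therefore tend to zero uniformly in $\alpha$. So do their $F$-distances, because $F\ll G$. Equicontinuity and a second use of (11) give, uniformly in $\alpha$,

$$
G(C_n\Delta C_G(\alpha))=o_P(1),\qquad |H(C_n)|+D_\lambda(C_n)=o_P(n^{-1/2}).\tag{12}
$$

It follows that $T_n=2\sup_\alpha|Z_n(C_G(\alpha))|+o_P(n^{-1/2})$. The sets $C_G(\alpha)$ are nested and have $F$-measure $\alpha$, so $\sqrt nZ_n(C_G(\cdot))$ is a uniform empirical process. This proves the limit. Consistency for determined $G$ follows from (5). $\square$

**PROOF OF THEOREM 3.3.** Take any $\rho\in(0,1]$ with $\rho\ge\rho(F)$, and let $\varphi$ be $1$-Lipschitz with $|\varphi|\le1$. For $s\in(0,1]$, mollification gives $\varphi_s$ with

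$$
|\varphi_s|\le1,\qquad|\varphi_s-\varphi|\le Ks,\qquad\|\nabla^2\varphi_s\|\le\kappa/s .
$$

Then $V-s\varphi_s$ is convex. Apply (8) with $w=s\varphi_s$ and $\chi_j(t)=(1-|t-j|)_+$, $j=0,1,\dots$.

The inner integral on the left of (8) differs from $s\varphi\chi_j(V)$ by at most $Ks^2\mathbf 1\{V>j-2\}$. The inner integral on the right is at most $s^2\mathbf 1\{V>j-2\}$ in absolute value. Since $e^{-V/2}$ is integrable, $G\{V>t\}\le Ke^{-t/2}$. By (3), $F\{V>t\}\le Ke^{-t/2}+\rho$. Dividing by $s$ we obtain

$$
\int\chi_j(V)\varphi\,dH\le K(\rho/s+se^{-j/2}).
$$

For $j\le j_0=\lfloor2\log(1/\rho)\rfloor$ choose $s=\rho^{1/2}e^{j/4}$. The resulting bounds sum to at most $K\rho^{1/2}$. The sum $\sum_{j\le j_0}\chi_j(V)$ lies in $[0,1]$ and equals one on $\{V\le j_0\}$, while $(F+G)\{V>j_0\}\le K\rho$. Thus $\int\varphi\,dH\le K\rho^{1/2}$, which proves the inequality. The statement about power follows from (5). $\square$

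**PROOF OF THEOREM 3.4.** We first show that, for all $\lambda>0$ and $C\in\mathcal C$,

$$
\Big\|\int_C\nabla g\Big\|\le KD_\lambda(C)^{1/2}.\tag{13}
$$

Since $\int_{\Gamma(\lambda)}\nabla g=\int\nabla(g-\lambda)_+=0$, it suffices to bound $\int_{C\Delta\Gamma(\lambda)}\|\nabla g\|$. Fix $\eta>0$. The perimeter of $\Gamma(r^2)$ grows at most logarithmically as $r\downarrow0$. So by the coarea formula, the integral of $\|\nabla g\|$ over the band $\{|\sqrt g-\sqrt\lambda|\le\eta\}$ is at most $K\eta$. A nonnegative function with bounded Hessian satisfies $\|\nabla g\|\le K\sqrt g$. Outside the band this gives $\|\nabla g\|\le K|g-\lambda|/\eta$. The total is at most $K(\eta+D_\lambda(C)/\eta)$, and optimizing over $\eta$ proves (13).

Write the observations as $Y_i+\theta_n$, where the $Y_i$ have law $G$ and empirical measure $G_n$. Then $C_{F_n}(\alpha)=C_n+\theta_n$, where $C_n$ is an MV-set of $G_n$. Thus (12) holds for $C_n$. With $A=C_G(\alpha)$,

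$$
\begin{aligned}
(F_n-G)(A)&=(G_n-G)(A-\theta_n)+G(A-\theta_n)-G(A),\\
(F_n-G)(C_n+\theta_n)&=(G_n-G)(C_n)+G(C_n)-G(C_n+\theta_n).
\end{aligned}
$$

Let $B_n(\alpha)=\sqrt n(G_n-G)(A)$. Since $g$ is bounded, $G((C-\theta_n)\Delta C)\to0$ uniformly over convex $C$. By equicontinuity and (12), both empirical terms on the right equal $n^{-1/2}(B_n(\alpha)+o_P(1))$, uniformly in $\alpha$.

Taylor's formula in $L^1$ gives, uniformly in $C$,

$$
G(C\pm\theta_n)-G(C)=\pm\theta_n^\top\int_C\nabla g+\frac1{2\sqrt n}\int_C\theta^\top\nabla^2g\,\theta+o(n^{-1/2}).
$$

The linear term vanishes for $C=A$. For $C=C_n$ it is $o_P(n^{-1/2})$, by (12) and (13). In the quadratic term $C_n$ may be replaced by $A$, by (12) and because $\|\nabla^2g\|\,dx$ is a finite measure that is absolutely continuous with respect to $G$. With $m(\alpha)=\frac12\int_A\theta^\top\nabla^2g\,\theta$ we arrive at

$$
\sqrt n\,T_n=\sup_\alpha\big[\,|B_n(\alpha)+m(\alpha)|+|B_n(\alpha)-m(\alpha)|\,\big]+o_P(1).
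$$

Finally, $|b+m|+|b-m|=2\max\{|b|,|m|\}$ and $2\sup|m|=q(\theta)$, and $B_n$ is a uniform empirical process. $\square$

## REFERENCES

- BERTHET, P. and EINMAHL, J. H. J. (2020). Cube root weak convergence of empirical estimators of a density level set. arXiv:2006.02229.
- BRONSHTEIN, E. M. (1976). $\varepsilon$-entropy of convex sets and functions. *Siberian Math. J.* **17** 393–398.
- CARAVENNA, L. and DANERI, S. (2010). The disintegration of the Lebesgue measure on the faces of a convex function. *J. Funct. Anal.* **258** 3604–3661.
- CHEN, Y. and SAMWORTH, R. J. (2013). Smoothed log-concave maximum likelihood estimation with applications. *Statist. Sinica* **23** 1373–1398.
- DÜMBGEN, L., SAMWORTH, R. and SCHUHMACHER, D. (2011). Approximation by log-concave distributions, with applications to regression. *Ann. Statist.* **39** 702–730.
- EINMAHL, J. H. J. and MASON, D. M. (1992). Generalized quantile processes. *Ann. Statist.* **20** 1062–1078.
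- HARTIGAN, J. A. (1987). Estimation of a convex density contour in two dimensions. *J. Amer. Statist. Assoc.* **82** 267–270.
- LAMBOLEY, J. and NOVRUZI, A. (2009). Polygons as optimal shapes with convexity constraint. *SIAM J. Control Optim.* **48** 3003–3025.
- LIONS, P.-L. (1998). Identification du cône dual des fonctions convexes et applications. *C. R. Acad. Sci. Paris Sér. I Math.* **326** 1385–1390.
- MÜLLER, D. W. and SAWITZKI, G. (1991). Excess mass estimates and tests for multimodality. *J. Amer. Statist. Assoc.* **86** 738–746.
- NAGY, S., SCHÜTT, C. and WERNER, E. M. (2019). Halfspace depth and floating body. *Statist. Surv.* **13** 52–118.
- POLONIK, W. (1995). Measuring mass concentrations and estimating density contour clusters—an excess mass approach. *Ann. Statist.* **23** 855–881.
- POLONIK, W. (1997). Minimum volume sets and generalized quantile processes. *Stochastic Process. Appl.* **69** 1–24.
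- POLONIK, W. (1999). Concentration and goodness-of-fit in higher dimensions: (asymptotically) distribution-free methods. *Ann. Statist.* **27** 1210–1229.
- RANGA RAO, R. (1962). Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.* **33** 659–680.
- SCHNEIDER, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge Univ. Press.
- SHEPHARD, G. C. and WEBSTER, R. J. (1965). Metrics for sets of convex bodies. *Mathematika* **12** 73–88.
- STRASSEN, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* **36** 423–439.
- VAN DER VAART, A. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
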